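\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{examples}[equation]{Examples}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\PX}{\mathcal{P}(\X)}
\newcommand{\PXb}{\mathcal{P}(\Xb)}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\JX}{\mathcal{J}(\X)}
\newcommand{\JXb}{\mathcal{J}(\Xb)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[A converse to the large deviation approach]{A converse to the large deviation approach to optimal transport}
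\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\'eonard showed that if each of $n$ independent particles obeys a large deviation principle with speed $k,$ then their empirical measure obeys an iterated principle with speed $kn$ whose rate function is an optimal transport cost. We replace his assumptions by a necessary and sufficient condition, valid for any array of independent particles in a Polish space, at any speed and for any order of the limits. The rate function is always an optimal transport cost. When $k=k_n\to\infty,$ the principle holds with a good rate function if and only if, after relabelling, almost every particle obeys such a principle with speed $k_n.$ We also determine all the good rate functions which occur, and we give exact conditions for the joint limit in $(k,n)$ and for the Wasserstein topologies.
\end{abstract}

\maketitle

\section{Introduction}

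This paper determines which systems of independent particles have their large deviations governed by optimal transport.

\subsection{Transport costs as rate functions}\label{sec-source}
Let $\Z$ and $\X$ be Polish spaces and $c:\Z\times\X\to[0,\infty]$ a Borel function. The Monge--Kantorovich cost between probability measures $\mu$ on $\Z$ and $Q$ on $\X$ is
\[
\mathcal{T}_c(\mu,Q)=\inf_{q\in\Pi(\mu,Q)}\int c\,dq,
\]
where $\Pi(\mu,Q)$ is the set of couplings of $\mu$ and $Q.$ In \cite{Leo07}, L\'eonard obtains this cost from independent particles $X^k_{n,1},\dots,X^k_{n,n}$ with laws $P^k_{z_{n,1}},\dots,P^k_{z_{n,n}}.$ He assumes that
\begin{itemize}
\item[(H1)] $\mu_n=\frac1n\sum_i\delta_{z_{n,i}}$ converges to $\mu;$
\item[(H2)] $z\mapsto P^k_z$ is narrowly continuous for each $k;$
\item[(H3)] for every $z,$ $(P^k_z)_{k\ge1}$ obeys the large deviation principle (LDP) with speed $k$ and a good rate function $J_z.$
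\end{itemize}
His main theorem \cite[Theorems 2.9 and 5.1]{Leo07} concerns the limit $n\to\infty$ followed by $k\to\infty.$ It gives the LDP for $L^k_n=\frac1n\sum_i\delta_{X^k_{n,i}}$ with speed $kn$ and rate function $\mathcal{T}_c(\mu,\cdot),$ where $c(z,x)=J_z(x).$

\subsection{Which particle systems?}
Let us forget $\Z,$ $\mu$ and $c,$ and keep nothing but independence. The $n$ particles have arbitrary laws $P_{n,1},\dots,P_{n,n},$ and $k_n$ is any sequence tending to infinity. We prove that the following statements are equivalent.
\begin{itemize}
\item[(i)] The empirical measure obeys the LDP with speed $k_nn$ and \emph{some} good rate function $I.$
\item[(ii)] There are maps $\sigma_n:[0,1]\to\{1,\dots,n\},$ with fibres of Lebesgue measure $1/n,$ such that for almost every $z$ the sequence $(P_{n,\sigma_n(z)})_{n\ge1}$ obeys the LDP with speed $k_n$ and some good rate function $J_z.$
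\end{itemize}
In this case $I=\mathcal{T}_c(\mathrm{Leb},\cdot)$ with $c(z,x)=J_z(x),$ and $I$ determines the law of the random function $z\mapsto J_z.$ Thus (H3) is necessary up to a relabelling, and the whole transport problem can be recovered from the mere existence of an LDP. This is part of Theorem \ref{thm-main}, our main result.

\subsection{An exact representation}
Theorem \ref{thm-main} also covers the speeds $kn$ for which $k$ does not tend to infinity. The reason is that the normalized entropies which approximate the transport cost in \cite{Leo07} are themselves transport costs, for every $k$ and $n.$ Their first marginal is the law $m$ of a random rate function built from a Poisson process. We show that the map from $m$ to its transport cost is a homeomorphism with closed range, and that this cost describes the particle system up to an error $O(n^{-1/2}),$ uniformly in $k$ and in the laws of the particles. The LDP is then equivalent to a convergence in law.

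\subsection{Comments on the results}
In the setting of \cite{Leo07}, we find the exact conditions which replace (H3), both for the iterated limit and for the joint limit in $(k,n).$ They are different, and (H1)--(H3) do not imply the joint LDP. However, (H3) alone implies it for almost every i.i.d.\ sample of initial positions. We also describe intrinsically the possible rate functions, and we decide when the LDP holds in a Wasserstein topology. No result of \cite{Leo07} is used in the proofs.

\subsection{Literature}
The closest results give sufficient conditions. Before \cite{Leo07}, Dawson and G\"artner \cite{DG94} proved an LDP of this type in the joint limit, under a locally uniform form of (H3). L\'eonard \cite{Leo12} developed the $\Gamma$-convergence side of \cite{Leo07}, still starting from a one-particle LDP. Mariani \cite{Mar18} treated the joint limit for arrays with i.i.d.\ rows. He also showed that the LDP for one sequence $(P^k)$ corresponds to the $\Gamma$-convergence of $H(\cdot|P^k)/k$ to $Q\mapsto\int J\,dQ.$ Orrieri \cite{Orr20} studied the joint limit for interacting diffusions. At speed $n,$ nonstationary arrays were investigated by Baxter, Jain and Sepp\"al\"ainen \cite{BJS93}. For i.i.d.\ sequences, Wang, Wang and Wu \cite{WWW10} found the exact condition for Sanov's theorem in the Wasserstein topologies. We know of no earlier converse for non-identically distributed particles at speeds larger than $n.$

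Several of our tools are borrowed. Placing measures and rate functions in a single compact space is an idea from \cite{OV91,Puh01,Mar18}, and Section \ref{sec-single} is essentially known. The conditioning argument of Proposition \ref{prop-finite} comes from Dupuis and Ellis \cite{DE97}. The Poisson construction is the classical one for max-stable processes \cite{dH84}. On a finite set, the description of entropy as a transport cost with Gumbel weights is found in Galichon and Salani\'e \cite{GS22}. The characterization of expected maxima by alternating signs, and the identification of the underlying law, go back to the Williams--Daly--Zachary theorem \cite{McF81} and to Choquet's theorem on capacities. Molchanov and Strokorb \cite{MS16} proved a version for homogeneous functionals on locally compact spaces. Proposition \ref{prop-T}-(b) and Section \ref{sec-alt} are additive counterparts of these results.

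\subsection{Notations and conventions}
For a metric space $E,$ we write $C_b(E)$ for the bounded continuous functions and $\PP(E)$ for the Borel probability measures, with the narrow topology. The image of $\mu$ under $u$ is $u_\#\mu,$ and $H$ is the relative entropy.

\smallskip\noindent\textit{Limits.}
The index $\alpha$ runs through a set endowed with a filter, along which all limits are taken. The main cases are sequences, the \emph{joint limit} $\min(k,n)\to\infty,$ and the \emph{iterated limit} of \cite{Leo07}. The last one is given by the filter generated by the sets $\{(k,n);k\ge k_0,n\ge n_0(k)\},$ for which $\limsup_\alpha=\limsup_k\limsup_n$ and $\liminf_\alpha=\liminf_k\liminf_n.$

\smallskip\noindent\textit{Large deviations.}
The laws $P_\alpha$ obey the LDP with speed $a_\alpha\to\infty$ and lower semicontinuous rate function $J\ge0$ if $\ell_\alpha=a_\alpha^{-1}\log P_\alpha$ satisfies
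\begin{equation}\label{eq-ldp}
\liminf_\alpha\ell_\alpha(G)\ge-\inf_GJ,\qquad
\limsup_\alpha\ell_\alpha(C)\le-\inf_CJ
\end{equation}
for all open $G$ and closed $C.$ We denote by $\JJ(E)$ the set of good rate functions, that is, of functions $J:E\to[0,\infty]$ with compact level sets and minimum $0.$ For $f\in C_b(E),$ $P\in\PP(E)$ and $k>0,$ put
\[
V_J(f)=\sup_E(f-J),\qquad V_{P,k}(f)=\frac1k\log\int e^{kf}\,dP.
\]
We give $\JJ(E)$ the weakest topology for which all the maps $J\mapsto V_J(f)$ are continuous. By Lemma \ref{lem-laplace}, convergence in $\JJ(E)$ implies $\Gamma$-convergence.

\subsection{Organization of the paper}
Section \ref{sec-results} contains the statements. Section \ref{sec-single} deals with one particle. Section \ref{sec-prelim} studies transport costs and compares them with a finite system. The main theorem is proved in Section \ref{sec-main} and applied to doubly indexed systems in Section \ref{sec-appl}. Section \ref{sec-alt} is an appendix on the representation of alternating functionals.

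\tableofcontents

\section{Statement of the results}\label{sec-results}

\subsection{Every rate function is a transportation cost}
Let $\X$ be Polish. For each $\alpha$ we are given an integer $n=n_\alpha,$ a real number $k=k_\alpha>0,$ and independent $\X$-valued variables $X_{\alpha,1},\dots,X_{\alpha,n}$ with laws $P_{\alpha,i}.$ Our only assumption is
\begin{equation}\label{eq-ass}
n\to\infty\quad\text{and}\quad kn\to\infty.
\end{equation}
We consider the empirical measure $L_\alpha=\frac1n\sum_i\delta_{X_{\alpha,i}}$ and the normalized entropy
\[
I_\alpha(Q)=\inf\Big\{\frac1{kn}\sum_{i=1}^nH(Q_i|P_{\alpha,i});\ \frac1n\sum_{i=1}^nQ_i=Q\Big\}.
\]

The space $\JX$ is Polish by Lemma \ref{lem-space}. It will serve as a universal space of initial positions. For $m\in\PP(\JX),$ define the transport cost
\begin{equation}\label{eq-Tm}
T_m(Q)=\inf_{\pi\in\Pi(m,Q)}\int J(x)\,\pi(dJ\,dx),\qquad Q\in\PX.
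\end{equation}
If $m$ is the image of $\mu\in\PP(\Z)$ under a Borel map $z\mapsto J_z,$ then
\begin{equation}\label{eq-param}
T_m=\mathcal{T}_c(\mu,\cdot)\quad\text{with}\quad c(z,x)=J_z(x).
\end{equation}
Indeed, $(z,x)\mapsto(J_z,x)$ sends $\Pi(\mu,Q)$ into $\Pi(m,Q)$ and preserves the cost, and $m(dJ)\pi^J(dx)$ is the image of $\mu(dz)\pi^{J_z}(dx).$

The array is encoded in two ways. For the first one, let $Y_1,Y_2,\dots$ be i.i.d.\ with law $P,$ and let $\theta_1<\theta_2<\cdots$ be the points of an independent standard Poisson process. The random function
\begin{equation}\label{eq-poisson}
x\mapsto\frac1k\inf\{\log(\theta_j/\theta_1);\ Y_j=x\},\qquad\inf\emptyset=\infty,
\end{equation}
vanishes at $Y_1$ and has finite level sets. Call its law $\gamma_{P,k}$ and set
\[
m_\alpha=\frac1n\sum_{i=1}^n\gamma_{P_{\alpha,i},k}\in\PP(\JX).
\]

For the second one, fix a totally bounded compatible metric $\dd$ on $\X.$ Its completion $\Xb$ is compact. Let $\V$ be the set of nondecreasing maps $V:C(\Xb)\to\R$ such that $V(0)=0$ and $V(f+t)=V(f)+t$ for $t\in\R.$ Choose a dense sequence $(f_l)_{l\ge1}$ in $C(\Xb)$ and put
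\[
\rho(V,V')=\sum_{l\ge1}2^{-l}\big(|V(f_l)-V'(f_l)|\wedge1\big).
\]
We identify $J$ with $V_J,$ so that $\JX\subset\V,$ and we set
\[
M_\alpha=\frac1n\sum_{i=1}^n\delta_{V_{P_{\alpha,i},k}}\in\PP(\V).
\]

\begin{thm}\label{thm-main}
Under \eqref{eq-ass}, the following statements are equivalent.
\begin{itemize}
\item[(a)] $L_\alpha$ obeys the LDP in $\PX$ with speed $kn$ and some good rate function $I.$
\item[(b)] $I_\alpha$ converges in $\JJ(\PX).$
\item[(c)] $m_\alpha$ converges to some $m$ in $\PP(\JX).$
\end{itemize}
If $k\to\infty,$ they are equivalent to
\begin{itemize}
\item[(d)] $M_\alpha$ converges in $\PP(\V)$ to some $m$ carried by $\JX.$
\end{itemize}
If $k\to\infty$ and the array is a sequence indexed by $\alpha=n,$ they are also equivalent to
\begin{itemize}
\item[(e)] there are Borel maps $\sigma_n:[0,1]\to\{1,\dots,n\}$ with fibres of measure $1/n$ such that, for almost every $z,$ $(P_{n,\sigma_n(z)})_{n\ge1}$ obeys the LDP in $\X$ with speed $k_n$ and some good rate function $J_z.$
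\end{itemize}
When these statements hold, the limits in {\rm(c)} and {\rm(d)} and the law of $J_z$ in {\rm(e)} are the same measure $m,$ and
\[
I=\lim_\alpha I_\alpha=T_m.
\]
No other element of $\PP(\JX)$ has the cost $I.$ The infimum \eqref{eq-Tm} is attained and
\begin{equation}\label{eq-dual}
I(Q)=\sup_{f\in C_b(\X)}\Big\{\la f,Q\ra-\int V_J(f)\,m(dJ)\Big\}.
\end{equation}
\end{thm}

A rate function of $L_\alpha$ which is not good is still a transport cost, see Remark \ref{rem-notgood}.

\subsection{The possible rate functions}
For $I\in\JJ(\PX)$ and $f\in C_b(\X),$ write $I^*(f)=\sup_Q\{\la f,Q\ra-I(Q)\}.$ A functional $\Lambda$ on $C_b(\X)$ is \emph{completely alternating} if
\begin{equation}\label{eq-alt}
\sum_{A\subset\{1,\dots,r\}}(-1)^{|A|}\Lambda\Big(f\vee\bigvee_{j\in A}h_j\Big)\le0
\end{equation}
for all $r\ge1$ and $f,h_1,\dots,h_r\in C_b(\X).$

\begin{thm}\label{thm-range}
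For $I\in\JJ(\PX),$ the following statements are equivalent.
\begin{itemize}
\item[(a)] $I$ is the rate function of $L_\alpha,$ at speed $kn,$ for some array satisfying \eqref{eq-ass}.
\item[(b)] For every sequence $k_n\to\infty,$ some array has the rate function $I$ at speed $k_nn.$
\item[(c)] $I=T_m$ for some $m\in\PP(\JX).$
\item[(d)] $I$ is convex and $I^*$ is completely alternating.
\end{itemize}
\end{thm}

Convexity is not enough. On $\X=\{1,2,3\},$ let $I$ be $0$ on the segment from $\delta_1$ to $(\delta_2+\delta_3)/2$ and $\infty$ elsewhere. Then $I^*(f)=f(1)\vee\frac{f(2)+f(3)}2.$ For $f=(1,0,0),$ $h_1=(1,2,0)$ and $h_2=(1,0,2),$ the sum \eqref{eq-alt} equals $1.$ So $I$ never arises from independent particles.

\subsection{Doubly indexed systems}
We return to the particles of Section \ref{sec-source}. We assume (H1), and only that $z\mapsto P^k_z$ and $z\mapsto J_z\in\JX$ are Borel maps. As in \cite{Leo07}, we also consider $K^k_n=\frac1n\sum_i\delta_{(z_{n,i},X^k_{n,i})}$ and
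\[
S(q)=\begin{cases}\int J_z(x)\,q(dz\,dx)&\text{if the first marginal of $q$ is }\mu,\\ \infty&\text{otherwise.}\end{cases}
\]
By contraction, the LDP for $K^k_n$ with rate function $S$ implies the LDP for $L^k_n$ with rate function $\mathcal{T}_c(\mu,\cdot).$ Let $\dd_\Z$ be a compatible metric on $\Z,$ and put
\[
v_k(z)=V_{P^k_z,k},\quad v(z)=V_{J_z},\quad
\Delta_{k,r}(z)=\sup_{z';\,\dd_\Z(z,z')<r}\rho(v_k(z'),v(z)).
\]
By Lemma \ref{lem-laplace}, (H3) says that $v_k\to v$ everywhere. In particular it makes $z\mapsto J_z$ Borel. All the speeds in the next theorem are $kn.$

\begin{thm}\label{thm-double}\
\begin{itemize}
\item[(a)] Assume {\rm(H2)}. In the iterated limit, $K^k_n$ obeys the LDP with rate function $S$ if and only if $v_k\to v$ in $\mu$-measure, and $L^k_n$ obeys the LDP with rate function $\mathcal{T}_c(\mu,\cdot)$ if and only if $(v_k)_\#\mu\to v_\#\mu.$
\item[(b)] In the joint limit, $K^k_n$ obeys the LDP with rate function $S$ for every array $(z_{n,i})$ satisfying {\rm(H1)} if and only if
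\begin{equation}\label{eq-joint}
\lim_{r\to0}\limsup_{k\to\infty}\int\Delta_{k,r}\,d\mu=0.
\end{equation}
\item[(c)] Assume that {\rm(H3)} holds for $\mu$-almost every $z.$ Then, for $\mu^{\otimes\mathbb{N}}$-almost every sequence $(z_i)$ and with $z_{n,i}=z_i,$ $K^k_n$ obeys the LDP with rate function $S$ in the joint limit.
\item[(d)] The entropic costs
\[
T^k(Q)=\inf_{q\in\Pi(\mu,Q)}\frac1kH\big(q\,|\,\mu(dz)P^k_z(dx)\big)
\]
converge in $\JJ(\PX)$ if and only if $(v_k)_\#\mu$ converges to a measure $m$ carried by $\JX.$ Their limit is then $T_m.$
\end{itemize}
\end{thm}

Statement (a) contains the LDPs of \cite[Theorems 4.9 and 5.1]{Leo07}. By Fatou's lemma, \eqref{eq-joint} holds if for $\mu$-almost every $z$ and all $z_k\to z,$ $(P^k_{z_k})$ obeys the LDP with rate function $J_z.$ This is the kind of uniformity required in \cite{DG94}.

\begin{examples}\label{ex}
We write $\mathcal{N}(b,s^2)$ for the normal laws on $\X=\R.$
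\begin{enumerate}
\item \emph{Relabelling is needed.} Let $\mu$ be the Lebesgue measure on $[0,1]$ and $P^k_z=\mathcal{N}(\cos2\pi kz,1/k).$ For irrational $z,$ $(P^k_z)$ obeys no LDP. But the law of $\cos2\pi kz$ does not depend on $k.$ By (a), $L^k_n$ obeys the iterated LDP with the cost $c(z,x)=(x-\cos2\pi z)^2/2.$
\item \emph{{\rm(H1)--(H3)} do not imply the joint LDP.} Let $s:\R\to[1,2]$ be continuous, with $s(1)=2$ and $s=1$ outside $(1/2,3/2).$ Take $z_{n,i}=1/n$ and $P^k_z=\mathcal{N}(z,s(kz)^2/k).$ Then (H1)--(H3) hold with $\mu=\delta_0$ and $J_z(x)=(x-z)^2/2.$ By Theorem \ref{thm-main}-(e), the rate function is $\int x^2/8\,dQ$ along $k=n$ and $\int x^2/2\,dQ$ along $k=2n.$
\end{enumerate}
\end{examples}

\subsection{Wasserstein topologies}
Let $\varphi:\X\to[0,\infty)$ be continuous and $\varphi_R=(\varphi-R)^+.$ On $\PP_\varphi=\{Q\in\PX;\la\varphi,Q\ra<\infty\}$ we use narrow convergence together with the convergence of $\la\varphi,Q\ra.$ For $\varphi(x)=|x|^r$ on $\R^d,$ this is the Wasserstein topology of order $r.$

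\begin{thm}\label{thm-W}
Under \eqref{eq-ass}, $L_\alpha$ obeys the LDP in $\PP_\varphi$ with speed $kn$ and a good rate function if and only if the equivalent statements of Theorem \ref{thm-main} hold and, for all $\lambda>0,$
\begin{gather}
\lim_\alpha\frac1{kn}\log\P\Big(\max_i\varphi(X_{\alpha,i})>n\Big)=-\infty,\label{eq-W1}\\
\lim_{R\to\infty}\limsup_\alpha\frac1{kn}\sum_{i=1}^n\log\int\exp\big(\lambda k\varphi_R\mathbf{1}_{\{\varphi\le n\}}\big)\,dP_{\alpha,i}=0.\label{eq-W2}
\end{gather}
The rate function is then $T_m.$
\end{thm}

\subsection{The proofs}
Theorems \ref{thm-main} and \ref{thm-W} are proved in Section \ref{sec-main}, Theorem \ref{thm-double} in Section \ref{sec-appl} and Theorem \ref{thm-range} in Section \ref{sec-alt}. We use the following properties of the relative entropy \cite{DE97}. The function $H(\cdot|P)$ is convex with compact level sets. It satisfies the chain rule. For bounded Borel $f,$
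\begin{equation}\label{eq-gibbs}
\log\int e^f\,dP=\max_Q\{\la f,Q\ra-H(Q|P)\},
\end{equation}
with the maximizer proportional to $e^fP.$ We also use freely that if $A$ is a Borel subset of a Polish space $E,$ then $\PP(A)$ is a topological subspace of $\PP(E).$

\section{Large deviations of a single particle}\label{sec-single}

We begin with the Laplace principle. Its proof is recalled because we need it along filters and without exponential tightness.

\begin{lemma}\label{lem-laplace}
Let $E$ be a metric space and $J\in\JJ(E).$ Suppose that either
\begin{itemize}
\item[-] $V_\alpha=V_{P_\alpha,a_\alpha}$ and $\ell_\alpha=a_\alpha^{-1}\log P_\alpha,$ with $a_\alpha\to\infty,$ or
\item[-] $V_\alpha=V_{J_\alpha}$ and $\ell_\alpha(A)=-\inf_AJ_\alpha,$ with $J_\alpha\in\JJ(E).$
\end{itemize}
Then the following are equivalent: {\rm(i)} the bounds \eqref{eq-ldp}; {\rm(ii)} $V_\alpha(f)\to V_J(f)$ for all $f\in C_b(E);$ {\rm(iii)} the same for all bounded Lipschitz $f.$
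\end{lemma}

\begin{proof}
In both cases, for a finite cover of $E$ by nonempty Borel sets $A_j,$
\[
\max_j\Big\{\inf_{A_j}f+\ell_\alpha(A_j)\Big\}\le V_\alpha(f)\le\max_j\Big\{\sup_{A_j}f+\ell_\alpha(A_j)\Big\}+o(1).
\]
Assume (i). The open set $\{f>f(x)-\varepsilon\}$ gives $\liminf V_\alpha(f)\ge f(x)-\varepsilon-J(x).$ The closed sets $\{j\varepsilon\le f\le(j+1)\varepsilon\}$ give $\limsup V_\alpha(f)\le V_J(f)+\varepsilon.$ This proves (ii), which contains (iii).

Assume (iii). For $x\in G$ and $b>0,$ take a Lipschitz $f\le0$ with $f(x)=0,$ $f\ge-b,$ and $f=-b$ outside $G.$ Then $-J(x)\le V_J(f)\le(\liminf\ell_\alpha(G))\vee(-b),$ and we let $b\to\infty.$ Now let $C\ne\emptyset$ be closed and $0\le b<\inf_CJ.$ The compact set $\{J\le b\}$ is at a positive distance from $C.$ So there is a bounded Lipschitz $f\le0$ equal to $0$ on $C$ and to $-b$ on $\{J\le b\}.$ Then $\ell_\alpha(C)\le V_\alpha(f)\to V_J(f)\le-b.$
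\end{proof}

The next lemma holds for any Polish space with a totally bounded metric. It will also be applied to $\PX$ and $\Z\times\X.$

\begin{lemma}\label{lem-space}\
\begin{itemize}
\item[(a)] $(\V,\rho)$ is a compact metric space, and its topology is that of pointwise convergence.
\item[(b)] $J\mapsto V_J$ is a homeomorphism from $\JXb$ onto the closed set of all $V\in\V$ such that $V(f\vee g)=V(f)\vee V(g)$ for all $f,g.$
\item[(c)] Extension by $\infty$ identifies $\JX$ with a $G_\delta$ subspace of $\JXb.$
\item[(d)] The Hausdorff distance in $\V$ between $\{V_{P,k};P\in\PX\}$ and $\JXb$ tends to $0$ as $k\to\infty.$
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each $V\in\V$ is $1$-Lipschitz for the uniform norm, because $f\le g+\|f-g\|.$ Hence $\rho$ metrizes pointwise convergence, and compactness follows from Tychonoff's theorem.

(b) A lower semicontinuous $J\ge0$ is the supremum of its continuous minorants, so that
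\begin{equation}\label{eq-inverse}
J(x)=\sup_{f\in C(\Xb)}\{f(x)-V_J(f)\}.
\end{equation}
The map is therefore injective, and it is a homeomorphism onto its range by definition of the topology. Clearly $V_J$ preserves maxima. Conversely, let $V\in\V$ preserve maxima and put $J=\sup\{g;V(g)\le0\}.$ This function is nonnegative and lower semicontinuous. As $f-V(f)\le J,$ we have $V_J\le V.$ If $t>V_J(f),$ then $f-t<J$ everywhere. By compactness $f-t\le g_1\vee\dots\vee g_r$ for some $g_j$ with $V(g_j)\le0,$ whence $V(f)\le t.$ Thus $V=V_J,$ and $\min J=-V(0)=0.$

(c) Since $\X$ is Polish, $\Xb\setminus\X$ is a union of compact sets $C_1,C_2,\dots$ Then
\begin{equation}\label{eq-Gdelta}
\JX=\bigcap_{j,b\ge1}\Big\{J\in\JXb;\ \inf_{C_j}J>b\Big\},
\end{equation}
and these sets are open by Lemma \ref{lem-laplace}-(i). The two topologies on $\JX$ agree by Lemma \ref{lem-laplace}-(iii), because Lipschitz functions on $\X$ extend to $\Xb.$

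(d) Take distinct points $s_1,\dots,s_N\in\X$ and a Borel partition of $\Xb$ into sets $A_j\ni s_j$ lying within distance $\delta$ of $s_j.$ Say that $P\in\PX$ and $J\in\JXb$ are matched if
\[
P(A_j)=e^{-kb_j}\Big/\sum_le^{-kb_l}\quad\text{for all }j,\quad\text{where }b_j=\inf_{A_j}J.
\]
Every $P$ is matched with a $J$ which is infinite outside $\{s_1,\dots,s_N\},$ and every $J$ with a $P$ carried by this set. Let $\omega_f$ be the modulus of continuity of $f\in C(\Xb).$ For a matched pair, $V_J(f)$ and $V_{P,k}(f)$ are within $\omega_f(\delta)$ of
\[
\max_j(f(s_j)-b_j)\quad\text{and}\quad\frac1k\log\sum_je^{k(f(s_j)-b_j)}-\frac1k\log\sum_je^{-kb_j}
\]
respectively. As $\min_jb_j=0,$ we get $|V_{P,k}(f)-V_J(f)|\le2\omega_f(\delta)+k^{-1}\log N.$ Let $k\to\infty$ and then $\delta\to0.$
\end{proof}

\section{Large deviations of an array of independent particles. Preliminary results}\label{sec-prelim}

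Put $g_l=(f_l\vee0)\wedge1$ and
\[
D(Q,Q')^2=\sum_{l\ge1}2^{-l}\la g_l,Q-Q'\ra^2.
\]
The metric $D$ is compatible with the topology of the compact space $\PXb,$ in which $\PX$ is dense. By Lemma \ref{lem-space}, $\JJ(\PX)$ is a subspace of the compact metrizable space $\JJ(\PXb).$

\subsection{The cost determines its first marginal}
For $m\in\PP(\JXb),$ define $T_m$ on $\PXb$ by \eqref{eq-Tm}, and let
\[
\Lambda_m(f)=\int V_J(f)\,m(dJ),\qquad f\in C(\Xb).
\]

\begin{prop}\label{prop-T}\
\begin{itemize}
\item[(a)] $T_m$ is a convex element of $\JJ(\PXb),$ the infimum \eqref{eq-Tm} is attained, and $T_m$ and $\Lambda_m$ are convex conjugates of each other.
\item[(b)] $\Lambda_m$ determines $m.$
\item[(c)] For any family $(m'_\alpha)$ and any $m$ in $\PP(\JXb),$ the following are equivalent: $m'_\alpha\to m;$ $\Lambda_{m'_\alpha}\to\Lambda_m$ pointwise; $T_{m'_\alpha}\to T_m$ in $\JJ(\PXb).$
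\item[(d)] $m$ is carried by $\JX$ if and only if $T_m=\infty$ outside $\PX.$
\item[(e)] $m\mapsto T_m$ is a homeomorphism from $\PP(\JX)$ onto a closed subset of $\JJ(\PX).$
\end{itemize}
\end{prop}

\begin{proof}
We shall lift measures: given a continuous surjection between compact metric spaces, any finite measure on the target is the image of a measure on the source.

Let us prove (a). By \eqref{eq-inverse}, $(J,x)\mapsto J(x)$ is lower semicontinuous on the compact space $\JXb\times\Xb.$ The cost of $\pi$ is thus an affine lower semicontinuous function on the compact convex set of all $\pi$ with first marginal $m.$ This gives attainment, convexity and compact level sets. As $f(x)-J(x)\le V_J(f),$ we have $T_m^*\le\Lambda_m.$ The set
\[
B_f=\{(J,x);\ f(x)-J(x)\ge V_J(f)\}
\]
is compact and projects onto $\JXb.$ Lifting $m$ to $B_f$ gives $T_m^*(f)\ge\Lambda_m(f).$ In particular $\min T_m=-\Lambda_m(0)=0.$ The Fenchel--Moreau theorem yields $T_m=\Lambda_m^*.$

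Let us prove (b). For $t\in\R$ we have $V_J(f\vee t)=V_J(f)\vee t.$ Hence
\[
\lim_{t\downarrow0}\frac{\Lambda_m(f\vee t)-\Lambda_m(f\vee0)}t=m\{J;V_J(f)\le0\}.
\]
The sets $\{J;V_J(f)\le0\}$ form a class stable under finite intersections, since $V_J$ preserves maxima. This class contains all the sets $\{J;V_J(f_l)\le t\},$ so it generates the Borel $\sigma$-field. Therefore it determines $m.$

Let us prove (c). The space $\PP(\JXb)$ is compact, and the maps $m\mapsto\Lambda_m$ and $m\mapsto T_m$ are injective by (a) and (b). It is enough to show that they are continuous. This is clear for the first one. For the second, take a sequence $m_j\to m$ such that $T_{m_j}$ converges to some $I$ in the compact space $\JJ(\PXb).$ We have to show that $I=T_m.$ Testing the convergence on $Q\mapsto\la f,Q\ra$ gives $I^*=\lim_j\Lambda_{m_j}=\Lambda_m,$ so it remains to see that $I$ is convex. Let $0<t<1$ and let $C$ be a closed neighbourhood of $(1-t)Q_0+tQ_1.$ Choose open neighbourhoods $G_0,G_1$ of $Q_0,Q_1$ with $(1-t)G_0+tG_1\subset C.$ By Lemma \ref{lem-laplace} and the convexity of $T_{m_j},$
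\[
\inf_CI\le\limsup_j\Big\{(1-t)\inf_{G_0}T_{m_j}+t\inf_{G_1}T_{m_j}\Big\}\le(1-t)I(Q_0)+tI(Q_1).
\]
We conclude by shrinking $C,$ since $I$ is lower semicontinuous.

Let us prove (d). If $m$ is carried by $\JX,$ any $\pi$ with first marginal $m$ and finite cost is carried by $\JX\times\X.$ Otherwise, by \eqref{eq-Gdelta}, there are a compact $C\subset\Xb\setminus\X$ and $b<\infty$ such that $A=\{J;\min_CJ\le b\}$ has positive measure. Lift $m|_A$ to the compact set $\{(J,x);x\in C,J(x)\le b\},$ and lift $m|_{A^c}$ to $B_0=\{(J,x);J(x)=0\}.$ The second marginal $Q$ of the sum satisfies $T_m(Q)\le b$ and $Q(C)>0.$

Finally, by (c), $m\mapsto T_m$ is a homeomorphism from $\PP(\JXb)$ onto a compact subset of $\JJ(\PXb).$ By (d), the trace of this compact set on $\JJ(\PX)$ is the image of $\PP(\JX).$ This is (e).
\end{proof}

\begin{remark}\label{rem-Cb}
For $m\in\PP(\JX),$ the identity $T_m^*(f)=\int V_J(f)\,m(dJ)$ holds for every $f\in C_b(\X).$ Indeed, neither side depends on $\dd,$ and we may replace $\dd(x,y)$ by $\dd(x,y)+|f(x)-f(y)|.$
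\end{remark}

\subsection{An estimate for a finite system}

\begin{prop}\label{prop-finite}
For each $\alpha$ we have $I_\alpha=T_{m_\alpha}.$ Moreover, if $F$ is $\kappa$-Lipschitz on $(\PX,D),$ then
\begin{equation}\label{eq-finite}
\Big|\frac1{kn}\log\E e^{knF(L_\alpha)}-\sup_{Q\in\PX}\{F(Q)-T_{m_\alpha}(Q)\}\Big|\le\frac\kappa{2\sqrt n}.
\end{equation}
\end{prop}

\begin{proof}
Let $J$ be the function \eqref{eq-poisson} and $f\in C(\Xb).$ Then $kV_J(f)=\log\theta_1-\log\theta_f,$ where $\theta_f=\min_j\theta_je^{-kf(Y_j)}.$ The points $(\theta_j,Y_j)$ form a Poisson process with intensity $dt\otimes P,$ so $\P(\theta_f>t)=\exp(-t\int e^{kf}dP).$ Hence $\theta_f$ has the law of $\theta_1/\int e^{kf}dP.$ Taking expectations,
\begin{equation}\label{eq-gumbel}
\Lambda_{\gamma_{P,k}}=V_{P,k}.
\end{equation}
The function $I_\alpha$ is convex with compact level sets. By \eqref{eq-gibbs} and \eqref{eq-gumbel}, its conjugate is $\frac1n\sum_iV_{P_{\alpha,i},k}=\Lambda_{m_\alpha}.$ Proposition \ref{prop-T}-(a) gives $I_\alpha=T_{m_\alpha}.$

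We turn to \eqref{eq-finite}. Let $\mathbf{P}=\otimes_iP_{\alpha,i},$ and $L=\frac1n\sum_i\delta_{x_i}$ on $\X^n.$ By \eqref{eq-gibbs},
\begin{equation}\label{eq-var}
\frac1{kn}\log\E e^{knF(L_\alpha)}=\max_{\mathbf{Q}\in\PP(\X^n)}\Big\{\E_{\mathbf{Q}}F(L)-\frac1{kn}H(\mathbf{Q}|\mathbf{P})\Big\}.
\end{equation}
Given $\mathbf{Q},$ let $Q_i$ be the conditional law of $x_i$ knowing $x_1,\dots,x_{i-1},$ and $\bar Q=\frac1n\sum_iQ_i.$ For each $l,$ $n\la g_l,L-\bar Q\ra$ is a sum of $n$ martingale differences with variances at most $1/4.$ Thus $\E_{\mathbf{Q}}D(L,\bar Q)^2\le1/(4n).$ The chain rule reads $H(\mathbf{Q}|\mathbf{P})=\E_{\mathbf{Q}}\sum_iH(Q_i|P_{\alpha,i}).$ So, when this entropy is finite, the bracket in \eqref{eq-var} is within $\kappa/(2\sqrt n)$ of
\[
\E_{\mathbf{Q}}\Big[F(\bar Q)-\frac1{kn}\sum_iH(Q_i|P_{\alpha,i})\Big].
\]
This expression is at most $\sup(F-I_\alpha),$ and its supremum over product measures $\mathbf{Q}$ equals $\sup(F-I_\alpha).$
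\end{proof}

\section{Large deviations of an array of independent particles. Main results}\label{sec-main}

\subsection{The narrow topology}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $I\in\JJ(\PX).$ By Lemma \ref{lem-laplace}, $L_\alpha$ obeys the LDP with rate function $I$ if and only if $\frac1{kn}\log\E e^{knF(L_\alpha)}\to V_I(F)$ for all Lipschitz $F.$ By \eqref{eq-finite}, this means that $V_{I_\alpha}(F)\to V_I(F)$ for all such $F.$ By Lemma \ref{lem-laplace} again, it means that $I_\alpha\to I$ in $\JJ(\PX).$ Thus (a) and (b) are equivalent.

Since $I_\alpha=T_{m_\alpha},$ Proposition \ref{prop-T}-(e) shows that (b) and (c) are equivalent, that $I=T_m,$ and that $I$ determines $m.$ Attainment and \eqref{eq-dual} follow from Proposition \ref{prop-T}-(a) and Remark \ref{rem-Cb}.

Suppose that $k\to\infty.$ By \eqref{eq-gumbel},
\begin{equation}\label{eq-bary}
\int V(f)\,M_\alpha(dV)=\Lambda_{m_\alpha}(f),\qquad f\in C(\Xb).
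\end{equation}
If (d) holds, then $\Lambda_{m_\alpha}\to\Lambda_m,$ and (c) follows from Proposition \ref{prop-T}-(c). Conversely, assume (c) and let $M$ be a cluster point of $(M_\alpha)$ in the compact space $\PP(\V).$ By Lemma \ref{lem-space}-(d), $M$ is carried by the closed set $\JXb.$ By \eqref{eq-bary}, $\Lambda_M=\Lambda_m.$ Proposition \ref{prop-T}-(b) gives $M=m,$ which proves (d).

Suppose finally that $\alpha=n.$ If (e) holds, then $V_{P_{n,\sigma_n(z)},k_n}\to V_{J_z}$ for almost every $z,$ by Lemma \ref{lem-laplace}. The law of the left side is $M_n.$ So $z\mapsto J_z$ is measurable and (d) holds, with $m$ its law. Conversely, assume (d). Skorokhod's representation theorem provides Borel maps $W_n,W:[0,1]\to\V$ with laws $M_n,m$ such that $W_n\to W$ almost everywhere. If $V_{P_{n,i},k_n}=V$ for exactly $r\ge1$ indices $i,$ the set $\{W_n=V\}$ has measure $r/n.$ Split it into $r$ Borel pieces of measure $1/n$ and assign one piece to each of these indices. This defines $\sigma_n$ with $W_n(z)=V_{P_{n,\sigma_n(z)},k_n}$ almost everywhere. For almost every $z$ we have $W(z)=V_{J_z}$ with $J_z\in\JX,$ and Lemma \ref{lem-laplace}-(iii) gives the LDP in (e).
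\end{proof}

\begin{remark}\label{rem-notgood}
Suppose that $L_\alpha$ obeys the LDP with a rate function $I$ which is only lower semicontinuous. Along a finer filter, $m_\alpha$ converges to some $m\in\PP(\JXb).$ Theorem \ref{thm-main}, applied to $\Xb,$ gives the LDP in $\PXb$ with rate function $T_m.$ For $Q\in\PX,$ both $I(Q)$ and $T_m(Q)$ equal
\[
-\lim_{\delta\to0}\limsup_\alpha\frac1{kn}\log\P(D(L_\alpha,Q)<\delta)
\]
along this filter. So $I$ is again a transport cost, for the lower semicontinuous cost function $J(x)$ on $\JXb\times\X.$
\end{remark}

\subsection{The Wasserstein topologies}

\begin{proof}[Proof of Theorem \ref{thm-W}]
Write $a=kn,$ and consider the condition
\begin{equation}\label{eq-U}
\lim_{R\to\infty}\limsup_\alpha\frac1a\log\P(\la\varphi_R,L_\alpha\ra\ge\varepsilon)=-\infty\quad\text{for all }\varepsilon>0.
\end{equation}

$\bullet$ \emph{The LDP in $\PP_\varphi$ with a good rate function implies the narrow one and \eqref{eq-U}.} The first point holds because the inclusion in $\PX$ is continuous. The sets $\{\la\varphi_R,\cdot\ra\ge\varepsilon\}$ are closed in $\PP_\varphi$ and decrease to $\emptyset.$ They eventually miss any given compact level set, and the upper bound gives \eqref{eq-U}.

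$\bullet$ \emph{The converse.} Assume \eqref{eq-U} and the narrow LDP with a good rate function $I.$ The sets $\{\la\varphi_R,\cdot\ra>\varepsilon\}$ are narrowly open. By the lower bound, $\la\varphi_R,\cdot\ra\to0$ uniformly on each level set of $I.$ Hence $\la\varphi,\cdot\ra$ is finite and narrowly continuous on these sets, and they are compact in $\PP_\varphi.$

Let $F$ be bounded and $\kappa$-Lipschitz on $\PP_\varphi$ for the metric $D(Q,Q')+|\la\varphi,Q-Q'\ra|.$ By Lipschitz extension and truncation, $F(Q)=\tilde F(Q,\la\varphi,Q\ra)$ for a $\kappa$-Lipschitz function $\tilde F$ on $\PX\times\R$ bounded by $\|F\|.$ The function $F_R(Q)=\tilde F(Q,\la\varphi\wedge R,Q\ra)$ is narrowly continuous and $|F-F_R|\le\kappa\la\varphi_R,\cdot\ra.$ We have
\[
\E e^{aF(L_\alpha)}\le e^{a\kappa\varepsilon}\E e^{aF_R(L_\alpha)}+e^{a\|F\|}\P(\la\varphi_R,L_\alpha\ra\ge\varepsilon),
\]
and the same with $F$ and $F_R$ exchanged. Both expectations are at least $e^{-a\|F\|}.$ By \eqref{eq-U} and Lemma \ref{lem-laplace}, for large $R,$
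\[
\limsup_\alpha\Big|\frac1a\log\E e^{aF(L_\alpha)}-V_I(F_R)\Big|\le\kappa\varepsilon.
\]
Also $V_I(F_R)\to V_I(F),$ since these suprema may be restricted to $\{I\le2\|F\|\}.$ Lemma \ref{lem-laplace}-(iii) gives the LDP in $\PP_\varphi.$

$\bullet$ \emph{Condition \eqref{eq-U} is equivalent to \eqref{eq-W1} and \eqref{eq-W2}.} Put $\Sigma_R=\la\varphi_R\mathbf{1}_{\{\varphi\le n\}},L_\alpha\ra.$ The quantity in \eqref{eq-W2} is $a^{-1}\log\E e^{a\lambda\Sigma_R}\ge0.$ One implication follows from
\[
\P(\la\varphi_R,L_\alpha\ra\ge\varepsilon)\le\P\Big(\max_i\varphi(X_{\alpha,i})>n\Big)+e^{-a\lambda\varepsilon}\E e^{a\lambda\Sigma_R},
\]
as $\lambda$ is arbitrary. Conversely, assume \eqref{eq-U}. If $\max_i\varphi(X_{\alpha,i})>n\ge2R,$ then $\la\varphi_R,L_\alpha\ra\ge1/2.$ This gives \eqref{eq-W1}. For \eqref{eq-W2} we use a stopping argument of Hoffmann-J{\o}rgensen type. Let $0<\varepsilon<1$ and $p=\P(\Sigma_R\ge\varepsilon).$ The variable $\Sigma_R$ is a sum of independent terms in $[0,1].$ The first partial sum which reaches $\varepsilon$ is less than $2,$ and given the past, the remaining sum is stochastically dominated by $\Sigma_R.$ By induction, $\P(\Sigma_R\ge\varepsilon+2j)\le p^{j+1}$ for $j\ge0.$ Therefore
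\[
\E e^{a\lambda\Sigma_R}\le e^{a\lambda\varepsilon}\sum_{j\ge0}(pe^{2a\lambda})^j.
\]
For large $R,$ \eqref{eq-U} shows that eventually $pe^{2a\lambda}\le1/2.$ The upper limit in \eqref{eq-W2} is then at most $\lambda\varepsilon.$
\end{proof}

\section{Applications to doubly indexed systems}\label{sec-appl}

\begin{lemma}\label{lem-label}
In the iterated limit as well as in the joint limit, $K^k_n$ obeys the LDP with rate function $S$ if and only if
\begin{equation}\label{eq-label}
(\id,v_k)_\#\mu_n\to(\id,v)_\#\mu\quad\text{in }\PP(\Z\times\V).
\end{equation}
\end{lemma}

\begin{proof}
Choose a metric compactification $\overline{\Z}$ of $\Z,$ and let $\V'$ be the analogue of $\V$ for $\overline{\Z}\times\Xb.$ Define $\Phi:\overline{\Z}\times\V\to\V'$ by $\Phi(z,V)(F)=V(F(z,\cdot)).$ This map is continuous. It is injective, as one sees with functions $F$ of one variable. By compactness it is a homeomorphism onto its range.

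The particles $(z_{n,i},X^k_{n,i})$ have the laws $\delta_{z_{n,i}}\otimes P^k_{z_{n,i}},$ so their measure $M_\alpha$ is the image under $\Phi$ of the left side of \eqref{eq-label}. The image $m'$ of the right side is the law under $\mu$ of $J'_z\in\JJ(\Z\times\X),$ where $J'_z(z',x)$ equals $J_z(x)$ if $z'=z$ and $\infty$ otherwise. By \eqref{eq-param}, $T_{m'}=S.$ We conclude with Theorem \ref{thm-main}-(d) and the uniqueness of $m'.$
\end{proof}

We also need a standard fact. For Borel maps $u_j:\Z\to\V,$
\begin{equation}\label{eq-young}
(\id,u_j)_\#\mu\to(\id,v)_\#\mu\iff u_j\to v\text{ in $\mu$-measure}.
\end{equation}
Only the direct implication needs a proof. By Lusin's theorem, $v$ is continuous on a compact set $C$ with $\mu(C)>1-\varepsilon.$ The set $\{(z,V);z\in C,\rho(V,v(z))\ge\varepsilon\}$ is closed and is null for the limit measure. Hence $\limsup_j\mu(\rho(u_j,v)\ge\varepsilon)\le\varepsilon.$

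\begin{proof}[Proof of Theorem \ref{thm-double}]
Let us prove (a). Under (H2), $v_k$ is continuous. For fixed $k,$ the left side of \eqref{eq-label} thus tends to $(\id,v_k)_\#\mu,$ and the first assertion follows from \eqref{eq-young}. In the same way, $M_\alpha=(v_k)_\#\mu_n$ tends to $(v_k)_\#\mu.$ The second assertion follows from Theorem \ref{thm-main} and \eqref{eq-param}.

\smallskip
Let us prove (b). For each $k,$ choose a countable set $\Z_k\subset\Z$ such that $\{(s,v_k(s));s\in\Z_k\}$ is dense in the graph of $v_k.$ The supremum defining $\Delta_{k,r}$ may be restricted to $\Z_k,$ so $\Delta_{k,r}$ is Borel.

Assume \eqref{eq-joint}. Take variables $\zeta_n,\zeta$ with laws $\mu_n,\mu$ such that $\zeta_n\to\zeta$ almost surely. Since $\rho\le1,$
\[
\E\rho(v_k(\zeta_n),v(\zeta))\le\int\Delta_{k,r}\,d\mu+\P(\dd_\Z(\zeta_n,\zeta)\ge r).
\]
So $(\zeta_n,v_k(\zeta_n))\to(\zeta,v(\zeta))$ in probability in the joint limit, and \eqref{eq-label} holds.

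If \eqref{eq-joint} fails, there are $\varepsilon>0$ and $k_j\uparrow\infty$ with $\int\Delta_{k_j,1/j}\,d\mu>2\varepsilon.$ Enumerate $\Z_{k_j},$ and let $\tau_j(z)$ be its first point $s$ such that
\[
\dd_\Z(z,s)<1/j\quad\text{and}\quad\rho(v_{k_j}(s),v(z))>\Delta_{k_j,1/j}(z)-\varepsilon.
\]
The Borel maps $\tau_j$ tend uniformly to the identity, while $\int\rho(v_{k_j}\circ\tau_j,v)\,d\mu>\varepsilon.$ By \eqref{eq-young}, the measures $\eta_j=(\tau_j,v_{k_j}\circ\tau_j)_\#\mu$ do not converge to $(\id,v)_\#\mu,$ although their first marginals converge to $\mu.$ Each $\eta_j$ is carried by the graph of $v_{k_j}.$ By the law of large numbers for empirical measures, there are $n_j\uparrow\infty$ and points $z_{n_j,i}$ such that $(\id,v_{k_j})_\#\mu_{n_j}$ is within $1/j$ of $\eta_j$ in the bounded Lipschitz metric. Fill in the other rows so that (H1) holds. Then \eqref{eq-label} fails along $(k_j,n_j),$ and so does the joint LDP with rate function $S.$

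\smallskip
Let us prove (c). The functions $e_l=\sup_{k\ge l}\rho(v_k,v)$ decrease to $0$ almost everywhere, so $\int e_l\,d\mu\to0.$ For almost every sequence $(z_i),$ we have $(\id,v)_\#\mu_n\to(\id,v)_\#\mu$ and $\int e_l\,d\mu_n\to\int e_l\,d\mu$ for all $l.$ For such a sequence, $\int\rho(v_k,v)\,d\mu_n\to0$ in the joint limit, and \eqref{eq-label} follows.

\smallskip
Let us prove (d). By \eqref{eq-gumbel} and Proposition \ref{prop-T}-(c), $P\mapsto\gamma_{P,k}$ is continuous, and we may define $m^k=\int\gamma_{P^k_z,k}\,\mu(dz).$ The function $T^k$ is convex with compact level sets. By the chain rule and \eqref{eq-gibbs}, its conjugate at $f$ is $\int V_{P^k_z,k}(f)\,\mu(dz)=\Lambda_{m^k}(f).$ Hence $T^k=T_{m^k}.$ By Proposition \ref{prop-T}-(e), $T^k$ converges if and only if $m^k$ converges to some $m\in\PP(\JX),$ and the limit is then $T_m.$ The argument following \eqref{eq-bary}, with $(v_k)_\#\mu$ in place of $M_\alpha,$ shows that $m^k\to m$ if and only if $(v_k)_\#\mu\to m.$
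\end{proof}

\begin{remark}
In \cite{Leo07}, the cost $|x-z|^p$ on $\R^d$ is produced by the particles $z_{n,i}+(2k)^{-1/p}|Y_i|^{2/p-1}Y_i,$ with $Y_i$ standard normal. These laws are translates of each other, so \eqref{eq-joint} holds. Let $\varphi(x)=|x|^r$ with $0<r<p,$ and suppose that $\mu_n\to\mu$ in $\PP_\varphi.$ Given $\lambda,\varepsilon>0,$ for large $R$ we have
\[
\varphi_R(z+u)\le(2^r|z|^r-R)^++|u|^p/\lambda,
\]
and the $\mu_n$-integral of the first term is at most $\varepsilon/2$ for all $n.$ The probability in \eqref{eq-U} is then at most $\P(\sum_i|Y_i|^2\ge\lambda\varepsilon kn)\le2^{nd/2}e^{-\lambda\varepsilon kn/4}.$ So this LDP holds in the joint limit and in the Wasserstein topology of order $r.$
\end{remark}

\section{Completely alternating functionals}\label{sec-alt}

\begin{lemma}\label{lem-alt}
Let $\Lambda\in\V$ satisfy \eqref{eq-alt} on $C(\Xb).$ Then $\Lambda=\Lambda_m$ for some $m\in\PP(\JXb).$
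\end{lemma}

\begin{proof}
Let $\mathcal{D}$ be a countable dense subset of $C(\Xb)$ which contains $0$ and is stable under maxima and under addition of rational constants. Put
\[
\Psi(f)=\Lambda(f\vee1)-\Lambda(f\vee0).
\]
Then $\Psi(f)=\Psi(f\vee0),$ $\Psi(0)=1$ and $\Psi(1)=0.$ For finite $B\subset\mathcal{D},$ write $h_B=0\vee\bigvee_{f\in B}f.$ For finite sets $B\subset B'\subset\mathcal{D},$ define
\[
p_{B'}(B)=\sum_{A\subset B'\setminus B}(-1)^{|A|}\Psi(h_{B\cup A}).
\]
Inequality \eqref{eq-alt}, applied at $h_B$ with the elements of $B'\setminus B$ and the constant $1,$ shows that $p_{B'}(B)\ge0.$ By inclusion--exclusion, $p_{B'}$ is the law of a random subset of $B'$ which contains each $B$ with probability $\Psi(h_B).$ These laws are consistent. Kolmogorov's theorem gives $\{0,1\}$-valued variables $(\xi(f))_{f\in\mathcal{D}}$ with
\[
\E\prod_{f\in B}\xi(f)=\Psi(h_B).
\]
Expanding the square shows that $\E(\xi(f\vee g)-\xi(f)\xi(g))^2=0.$ Thus, almost surely, $\xi(f\vee g)=\xi(f)\xi(g)$ for all $f,g\in\mathcal{D},$ $\xi$ is nonincreasing, $\xi(0)=1$ and $\xi(1)=0.$ Define
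\[
W(f)=\inf\{t\in\mathbb{Q};\ \xi(f-t)=1\}\in[-\|f\|-1,\|f\|].
\]
This map preserves maxima and commutes with the addition of rational constants. It is therefore $1$-Lipschitz and extends to $C(\Xb).$ By Lemma \ref{lem-space}-(b), $W-W(0)$ is a random element of $\JXb.$ Let $m$ be its law.

Fix $f\in\mathcal{D}$ and put $u(t)=\Lambda(f\vee t).$ For rational $t,$
\[
\P(W(f)<t)\le\Psi(f-t)=u(t+1)-u(t)\le\P(W(f)\le t).
\]
As $u$ is continuous, $t\mapsto u(t+1)-u(t)$ is the distribution function of $W(f).$ Moreover $u(t)=t$ for $t\ge\|f\|$ and $u(t)=\Lambda(f)$ for $t\le-\|f\|.$ With $b=\|f\|+1,$ we get
\[
\E W(f)=b-\int_b^{b+1}u(t)\,dt+\int_{-b}^{-b+1}u(t)\,dt=\Lambda(f)-\frac12.
\]
Hence $\Lambda_m(f)=\E[W(f)-W(0)]=\Lambda(f)$ on $\mathcal{D},$ and on $C(\Xb)$ by density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-range}]
Clearly (b) implies (a), and (a) implies (c) by Theorem \ref{thm-main}.

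Assume (c). By the law of large numbers, there are $J_1,J_2,\ldots\in\JX$ with $\frac1n\sum_{i\le n}\delta_{J_i}\to m.$ Lemma \ref{lem-space}-(d) provides laws $P_{n,i}$ such that $\max_{i\le n}\rho(V_{P_{n,i},k_n},V_{J_i})\to0.$ Then $M_n\to m,$ and Theorem \ref{thm-main} gives (b). Next, $T_m$ is convex, and for real numbers $t,t_1,\dots,t_r,$
\[
\sum_A(-1)^{|A|}\Big(t\vee\bigvee_{j\in A}t_j\Big)=-\int_t^\infty\prod_{j=1}^r\big(1-\mathbf{1}_{\{t_j\le s\}}\big)\,ds\le0.
\]
Take $t=V_J(f),$ $t_j=V_J(h_j)$ and integrate with respect to $m.$ By Remark \ref{rem-Cb}, this gives (d).

Finally, assume (d). The restriction of $I^*$ to $C(\Xb)$ belongs to $\V,$ so it equals some $\Lambda_m$ by Lemma \ref{lem-alt}. Extended by $\infty,$ $I$ is convex and lower semicontinuous on $\PXb.$ Hence $I=\Lambda_m^*=T_m,$ and $m$ is carried by $\JX$ by Proposition \ref{prop-T}-(d). This is (c).
\end{proof}

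\end{document}
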